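# Bounds on Potential Outcomes for Every Decision Maker

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on potential outcomes are usually fitted by minimizing a loss of the interval width, chosen by the decision maker, subject to a small false coverage rate (FCR). We ask how much coverage it costs to fit the bounds without knowing that loss. To be within $\varepsilon$ of all bounds with FCR $\nu$, under all risk-averse losses at once, it is sufficient and in the worst case necessary to multiply $\nu$ by $(1+o(1))\ln(1/\varepsilon)$. The multiplier has order $\varepsilon^{-1/2}$ for losses that depend only on the distribution of the width, and order $\varepsilon^{-1}$ for general monotone Lipschitz losses. We prove finite-sample versions for observational data, with lower bounds against all procedures. For a class of dimension $d$, one fitted interval can come within $n^{-100}$ of every never-violated interval in the class, in every $L^p$ norm of the width, at an FCR of order $d\ln^2(n)/n$. Both logarithms are needed.

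## 1 Introduction

An interval that is computed once is often read by many people. Consider a hospital that reports, for each patient, a range for the clotting index under an anticoagulant. A pharmacist wants these ranges to be narrow on average. A safety officer cares about the widest ones, and a geriatrician cares about those given to older patients. The hospital would like one report to serve all three, as well as readers it has not consulted.

Makar et al. (2020) fit such bounds from a simple function class by minimizing a stated loss of the width. They consider the mean, the mean square and the maximum, and find that these losses select different bounds. This raises a question: **how much reliability must be given up to make the choice of loss unnecessary?**

With two losses, one can fit both intervals and report their intersection, which at most doubles the FCR. With a continuum of losses, the natural extension is to build a menu containing a nearly optimal interval for each loss and intersect the menu. Even for risk-averse losses, a menu can need order $\varepsilon^{-1/2}$ entries. We show that $\lceil\log_2(2/\varepsilon)\rceil$ intersections always suffice. Whenever a competitor is better on the widest intervals, intersecting with it also helps every less risk-averse reader.

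Our contributions are as follows. (i) We find the price of an unknown risk-averse loss, including its leading constant. As a by-product, we improve an $O((\log N)/\varepsilon)$ bound in simultaneous optimization to $O(\log(N/\varepsilon))$. (ii) We give upper and lower bounds on the finite-sample trade-off between coverage and width for three nested families of losses. (iii) We give algorithms attaining the upper bounds, with no assumption on the outcome distribution beyond boundedness.

## 2 Related work

Most analyses of learned intervals fix one measure of size. Scott and Nowak (2006) study minimum volume sets. Chen et al. (2021) obtain excess mean width of order $\sqrt{d/n}$, up to logarithms, under density conditions. Lei and Candès (2021) give conformal intervals for counterfactuals. These works target a nominal coverage level. In contrast, we let the FCR grow by a factor and ask for the smallest factor that serves a whole family of losses.

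Another line of work compares or combines prediction sets. Vovk et al. (2016) identify efficiency criteria that share an optimal conformity measure, and Hegazy et al. (2025) select among a given list of sets while retaining validity. Our losses have conflicting optima, and the length of the list is the quantity to be determined. Omnipredictors (Gopalan et al., 2022) also serve many losses, but are post-processed separately for each.

The closest techniques come from simultaneous optimization. Goel and Meyerson (2006) reduce symmetric convex objectives to a one-parameter family through majorization, and combine solutions for members of that family. We use the same reduction. Gupta et al. (2023) study menus under the name *portfolios*. For $k$-clustering of $N$ points, both works show that $O(k(\log N)/\varepsilon)$ centers are $(1+\varepsilon)$-optimal for all monotone symmetric norms (Table 2 of the latter). We obtain a logarithmic dependence on $1/\varepsilon$ by choosing each solution against the combination built so far.

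Finally, Audibert (2007) and Bousquet and Zhivotovskiy (2021) obtain fast rates by combining two predictors, so that the gain from their disagreement offsets estimation error. Our finite-sample analysis uses this idea.

## 3 Background

Each unit has covariates $X$, a treatment $T\in\{0,1\}$ and potential outcomes $Y(0),Y(1)\in[0,1]$. We observe $2n$ independent copies of $(X,T,Y)$ and fix a treatment $t$.

**Assumption 1.** $(Y(0),Y(1))\perp T\mid X$ and $Y=Y(T)$. The propensity $e(x,t)=P(T=t\mid X=x)$ is known and is at least $\kappa>0$.

A *band* $f$ assigns to each $x$ a closed interval $f(x)\subseteq[0,1]$. The interval may be empty, in which case it has width zero and covers nothing. Write $W_f$ for the width of $f(X)$, and
$$G_f(s)=P(W_f>s),\qquad \mathrm{FCR}(f)=P\big(Y(t)\notin f(X)\big).$$
Competitors come from a class $\mathcal F$, and $\mathcal F_\nu=\{f\in\mathcal F:\mathrm{FCR}(f)\le\nu\}$. The reported band need not belong to $\mathcal F$. It may also depend on an independent uniform variable $\xi$ drawn for each unit. We make the usual measurability assumptions.

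**Definition 1.** Let $\ell$ assign a real number to each $[0,1]$-valued function of $(X,\xi)$.

1. $\ell$ is *monotone* (mo) if $\ell(W)-\ell(W')\le E(W-W')_+$ for all $W,W'$.
2. A monotone $\ell$ is *anonymous* (an) if it depends only on the law of $W$.
3. An anonymous $\ell$ is *risk-averse* (ra) if $\ell(W)\le\ell(W')$ whenever $E(W-u)_+\le E(W'-u)_+$ for all $u\in[0,1]$.

The first condition combines monotonicity with a Lipschitz normalization. The subgroup loss $E[W\mathbf 1\{X\in A\}]$ is monotone. For nondecreasing 1-Lipschitz $\varphi$, the loss $E\varphi(W)$ is anonymous, and it is risk-averse if $\varphi$ is convex. An example is $EW^p/p$ for $p\ge1$.

**Definition 2.** For a family $\bullet\in\{\mathrm{ra},\mathrm{an},\mathrm{mo}\}$, the regret of a band $h$ is
$$\mathrm{Reg}_\bullet(h)=\sup_{\ell\text{ in the family}}\ \sup_{f\in\mathcal F_\nu}\ \big[\ell(W_h)-\ell(W_f)\big].$$

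**Definition 3.** $\mathcal F$ has *dimension at most $d$* if the sets $\{(x,y):y\notin f(x)\}$, $f\in\mathcal F$, have VC dimension at most $d$, and so do the sets $\{W_f>s\}$, $f\in\mathcal F$, $s\in[0,1]$.

Bands whose endpoints are linear in $m$ features and clipped to $[0,1]$ have dimension $O(m)$. Below, $c$, $C$ and $C_0$ denote absolute positive constants.

## 4 Generalization of bounds under an unknown loss

### 4.1 The price when the distribution is known

We first separate the cost of not knowing the loss from the cost of sampling. Let $\Pi(\varepsilon)$ be the infimum of all $M$ with the following property: for every distribution, class and $\nu$, some band has $\mathrm{Reg}_{\rm ra}\le\varepsilon$ and $\mathrm{FCR}\le M\nu$.

**Theorem 1.** *Let $\varepsilon\in(0,1)$.*

*(a) For every distribution, class and $\nu$, some intersection of at most $\lceil\log_2(2/\varepsilon)\rceil$ members of $\mathcal F_\nu$ has $\mathrm{Reg}_{\rm ra}\le\varepsilon$.*

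*(b) $\Pi(\varepsilon)\le\ln(1/\varepsilon)$, and $\Pi(\varepsilon)/\ln(1/\varepsilon)\to1$ as $\varepsilon\to0$.*

**Corollary 1.** *Let $\mathcal D\subset[0,\infty)^N$ be finite and nonempty. There are at most $1+\lceil\log_2(2N/\varepsilon)\rceil$ members of $\mathcal D$ whose coordinatewise minimum $x$ satisfies $\|x\|\le(1+\varepsilon)\|y\|$ for every $y\in\mathcal D$ and every monotone symmetric norm.*

All proofs are in the supplement. **Remarks:**

1. Theorem 1 places no restriction on $\mathcal F$, which may contain all bands.

2. Pooling the centers of several clusterings takes the coordinatewise minimum of their distance vectors. Corollary 1 therefore reduces the existence bound quoted in Section 2 to $O(k\log(N/\varepsilon))$ centers.

### 4.2 The price in finite samples

For $n\ge d\ge1$, $\delta\in(0,1)$ and a sufficiently large $C_0$, put
$$\eta=C_0\,\frac{d\ln(2en/d)+\ln(2/\delta)}{n},\qquad \alpha=\nu+\frac{\eta}{\kappa}.$$
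The trade-off is described by three functions.

| Family | $\Phi_\bullet(\alpha,\varepsilon)$ |
|---|---|
| Risk-averse | $\min\{\alpha\ln(1/\varepsilon),\ \sqrt\alpha\}$ |
| Anonymous | $\min\{\alpha/\sqrt\varepsilon,\ \sqrt\alpha\}$ |
| Monotone | $\min\{\alpha/\varepsilon,\ 1\}$ |

**Theorem 2.** *Suppose Assumption 1 holds, $\mathcal F$ has dimension at most $d$, $\alpha\le1$ and $\varepsilon\in(0,1/2]$.*

*(a) Fix a family, and for the monotone family assume $\varepsilon\ge3\sqrt\eta$. With probability at least $1-\delta$, the algorithm of Section 5.2 returns $h$ with*
$$\mathrm{Reg}_\bullet(h)\le\varepsilon,\qquad \mathrm{FCR}(h)\le C\,\Phi_\bullet(\alpha,\varepsilon).$$

*(b) With the same probability, a variant returns $h$ with $\mathrm{FCR}(h)\le C\,\Phi_{\rm ra}(\alpha,\varepsilon\alpha)$ and*
$$\|W_h\|_p\le\|W_f\|_p+\varepsilon\quad\text{for all }p\in[1,\infty],\ f\in\mathcal F_\nu.\tag{1}$$

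The next theorem applies to all procedures, whether or not they use intersections.

**Theorem 3.** *Let $d\ge2$, $\kappa\le1/2$, $0<\varepsilon\le c$ and $\alpha_0=\nu+d/(\kappa n)\le1$. For each family there is a class of dimension at most $d$ with the following property. Suppose a procedure has $\mathrm{Reg}_\bullet\le\varepsilon$ with probability at least $1/2$ under every distribution satisfying Assumption 1. Then under one such distribution,*
$$E\,\mathrm{FCR}\ge c\,\Phi_\bullet(\alpha_0,\varepsilon).$$
*For the risk-averse family with $\nu=0$, $\alpha_0\le c$ and $\varepsilon\le\sqrt{\alpha_0}$, the same statement holds with the bound $c\,\alpha_0\ln^2(1/\alpha_0)$. Both risk-averse bounds remain true if the regret requirement is replaced by (1).*

**Remarks:**

1. Take $n\ge2d$ and $\delta=d/n$, so that Theorem 2 also bounds the expected FCR. In their common range, Theorems 2(a) and 3 match up to constants when $\nu\ge d\ln(n/d)/(\kappa n)$. Otherwise they match up to a factor $\ln(n/d)$.

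2. Fix $\kappa$, let $\nu=0$ and let $n/d$ be large. The smallest achievable common bound on regret and FCR has order $(d/n)\ln^2(n/d)$ for risk-averse losses. Up to logarithms, it is $(d/n)^{2/3}$ for anonymous losses and $(d/n)^{1/2}$ for monotone losses.

3. For the first two families, $\varepsilon$ may be far below the sampling error. Taking $\varepsilon=n^{-100}$ in (1) costs an FCR of $O(\alpha\ln n)$. This covers the mean, root mean square and maximum width at once.

## 5 Learning bounds for all losses

We describe two versions of an algorithm for Universal Bounds (UB).

### 5.1 UB-H: halving the regret

Take a grid in $[0,1]$ of mesh at most $\varepsilon/2$. For each grid point $u$, let $f^u$ minimize $E(W_f-u)_+$ over the feasible bands. Start from $h\equiv[0,1]$. In round $j=1,\dots,\lceil\log_2(2/\varepsilon)\rceil$, find the **largest** grid point $u$ with
$$E(W_h-u)_+-E(W_{f^u}-u)_+>2^{-j},$$
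and replace $h$ by $h\cap f^u$. If there is no such point, skip the round.

**1. UB-H can be run with convex programs.** Use the empirical covariate distribution, and take as feasible the norm-bounded kernel bands satisfying the constraints of Makar et al. (2020). Each $f^u$ then solves a convex program.

**2. Violations grow only logarithmically.** The hinge violation of an intersection is at most the sum of the violations of its members. The training violation budgets are thus multiplied by at most $\lceil\log_2(2/\varepsilon)\rceil$.

These are in-sample statements. Theorem 2 needs a more cautious comparison.

### 5.2 UB-P: pessimistic comparisons

Let $P_n$ and $E_n$ refer to the first $n$ units. UB-P has three steps.

**Screen.** Keep the set $\mathcal V$ of bands $f\in\mathcal F$ with
$$\widehat{\mathrm{FCR}}(f):=E_n\big[\mathbf 1\{T=t,\ Y\notin f(X)\}/e(X,t)\big]\le2\alpha.$$
If $\mathcal V$ is empty, return $[0,1]$.

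**Select.** For finite $J\subseteq\mathcal V$, let $W_J=\min_{f\in J}W_f$, with $W_\emptyset=1$. Define a score that counts a loss to $f$ twice as heavily as a win:
$$r_s(J,f)=2P_n(W_J>s\ge W_f)-P_n(W_f>s\ge W_J).$$
Let $\mu(s)=\min_{f,f'\in\mathcal V}P_n(W_f>s,\,W_{f'}>s)$, and call a minimizer a *best pair at $s$*. The grid now consists of the multiples of $\gamma=1/\lceil4/\varepsilon\rceil$ in $[0,1]$. Build $J$ by one of four rules, where $k$ is its final size.

- **Rule A.** Let $s_1$ be the smallest grid point at which some $f_0\in\mathcal V$ has $P_n(W_{f_0}>s_1)\le12\eta$. Put $s_0=(s_1-\gamma)_+$ and $J=\{f_0\}$. In round $j=1,\dots,\lceil\log_{3/2}(4/\varepsilon)\rceil$, find the largest grid point $u\le s_0$ at which some $f\in\mathcal V$ has $\int_u^{s_0}r_s(J,f)\,ds>2(2/3)^j$. Add that $f$, if there is one. Set $\tau=16(k+1)\eta$.
- **Rule B.** With $m=\lceil\varepsilon^{-1/2}\rceil$, take best pairs at $0,1/m,\dots,(m-1)/m$. While some $f\in\mathcal V$ has $\int_0^1r_s(J,f)_+\,ds>\varepsilon$, add it. Set $\tau=2(k+1)\eta$.
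- **Rule C.** With $m=\lceil\alpha^{-1/2}\rceil$, take for each $j=1,\dots,m$ a best pair at the smallest grid point where $\mu\le j/m$. Set $\tau=2/m+2(k+1)\eta$.
- **Rule D.** Start from $J=\emptyset$. While some $f\in\mathcal V$ has $E_n(W_J-W_f)_+>\varepsilon/2$, add it.

Use A for risk-averse losses, B for anonymous losses and D for monotone losses. Use C instead of A or B when $\sqrt\alpha$ is the smaller term in $\Phi_\bullet$.

**Abstain.** Rank units lexicographically by $(W_J,\xi)$. Report the empty interval for a unit ranked at least as high as the $\lceil4\tau n\rceil$-th highest of the remaining $n$ sample units (for every unit if $4\tau>1$). Elsewhere, report the intersection of $J$. Rule D does not abstain.

Abstentions count fully as coverage failures. This step converts the sampling error in the width into FCR. Omitting it raises $\mathrm{Reg}_\bullet$ by at most $8\tau$.

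## 6 An illustrative example

We report no experiments, but a small example shows why intersections outperform menus. Let $X$ be uniform on $[0,1]$ and $Y(t)=0$. For $q\in[1/2,1]$, let $f_q(x)=[0,\,1/(4q)+q/8]$ when $x\le q$, and $\{0\}$ otherwise. The mean width prefers $q=1/2$, while the maximum prefers $q=1$. For $u\in[1/8,1/4]$,
$$E(W_{f_q}-u)_+=\tfrac14-2u^2+\tfrac18(q-4u)^2.$$
An $\varepsilon$-optimal menu must contain a $q$ within $\sqrt{8\varepsilon}$ of every point of $[1/2,1]$, so it has at least $1/(4\sqrt{8\varepsilon})$ entries. Yet $f_{1/2}\cap f_1$ is contained in every $f_q$.

## 7 Conclusion

One set of bounds can serve all risk-averse decision makers at a logarithmic price in false coverage. Without risk aversion, the price is polynomial.

Several questions remain open. For very small $\nu$, a logarithmic gap remains for anonymous and monotone losses. Our monotone upper bound does not cover $\varepsilon<3\sqrt\eta$. We assume known propensities, and we do not claim that UB-P is computationally efficient.

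# Supplement

## A Preliminary lemmas

The first lemma is a standard reduction to survival functions.

**Lemma A1.** *Let $W,W'$ have survival functions $G,G'$. Then $\ell(W)-\ell(W')$ is at most $\int_0^1(G-G')_+$ for anonymous $\ell$, and at most $R=\max_{u\in[0,1]}\int_u^1(G-G')$ for risk-averse $\ell$.*

*Proof.* For the first claim, realize both laws as quantile functions of $\xi$. Then $E(W-W')_+=\int_0^1(G-G')_+$.

For the second, note that $E(W-u)_+=\int_u^1G$ and $0\le R\le EW$. Choose $v\in[0,1]$ with $E(W-v)_+=R$. For all $u\in[0,1]$,
$$E(\min(W,v)-u)_+=\big(E(W-u)_+-R\big)_+\le E(W'-u)_+.\tag{2}$$
Hence $\ell(W)\le\ell(\min(W,v))+R\le\ell(W')+R$. ∎

**Lemma A2 (halving).** *Let $\lambda>0$. Suppose a state $h$ has scores $\rho_s(h,f)$ against competitors $f$, and can be updated by any competitor $g$ to a state $h_g$ with*
$$\rho_s(h_g,f)\le\rho_s(h,f)-\lambda\,\rho_s(h,g)_+\quad\text{for all }s,f.\tag{3}$$
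*Put $R_u(h,f)=\int_u^{s_0}\rho_s(h,f)\,ds$ for $u$ in a finite subset of $[0,s_0]$. If all $R_u(h,f)\le B$, where $B>0$, then at most one update makes them all at most $B/(1+\lambda)$.*

*Proof.* Let $u$ be the largest point at which some $g$ has $R_u(h,g)>B/(1+\lambda)$. If there is none, we are done. Otherwise update by $g$. At points above $u$, the bound already held, and scores do not increase. At points $u'\le u$, (3) gives
$$R_{u'}(h_g,f)\le B-\lambda R_u(h,g)\le B/(1+\lambda).\qquad∎$$

**Lemma A3** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). *Suppose a class of sets picks out at most $S$ subsets of any $2n$ points, and let $v=4\ln(8S/\delta)/n$. With probability at least $1-\delta$, every set in the class satisfies $P-P_n\le\sqrt{vP}$ and $P_n-P\le\sqrt{vP_n}$.*

Since $\sqrt{vP}\le P/5+5v/4$ and $\sqrt{vP_n}\le P_n/4+v$, these inequalities imply $|P-P_n|\le P_n/4+2v$.

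## B Proof of Theorem 1 and Corollary 1

Fix $\lambda\in(0,1]$. Given $h$ and $g\in\mathcal F_\nu$, extract a fresh independent coin from $\xi$. Let $h_g$ equal $h\cap g$ with probability $\lambda$, and $h$ otherwise. The FCR grows by at most $\lambda\nu$, and
$$G_{h_g}(s)\le G_h(s)-\lambda P(W_h>s\ge W_g)\le G_h(s)-\lambda\big(G_h(s)-G_g(s)\big)_+.$$
Thus (3) holds for $\rho_s(h,f)=G_h(s)-G_f(s)$.

Choose $0<\varepsilon'<\varepsilon$ and a grid of mesh at most $\varepsilon-\varepsilon'$. Apply Lemma A2 repeatedly with $s_0=1$, starting from $h\equiv[0,1]$ and $B=1$. After
$$N_\lambda=\lceil\ln(1/\varepsilon')/\ln(1+\lambda)\rceil$$
rounds, $R_u\le\varepsilon'$ on the grid. Since $R_u$ is 1-Lipschitz in $u$, Lemma A1 gives $\mathrm{Reg}_{\rm ra}\le\varepsilon$. The FCR is at most $\lambda N_\lambda\nu$.

Taking $\lambda=1$ and $\varepsilon'=\varepsilon/2$ proves (a). Letting $\lambda\to0$ and then $\varepsilon'\to\varepsilon$ gives $\Pi(\varepsilon)\le\ln(1/\varepsilon)$. The matching lower bound is proved in Section E.

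For the corollary, let $y^0\in\mathcal D$ have the smallest maximum entry. If that entry is zero, we are done. Otherwise rescale it to one. Apply (a) with $X$ uniform on the coordinates, bands $[0,\min(y,y^0)]$ for $y\in\mathcal D$, $\nu=1$ and tolerance $\varepsilon/N$. The minimum $x$ of $y^0$ and the selected vectors satisfies
$$\sum_i(x_i-u)_+\le\sum_i(y_i-u)_++\varepsilon\qquad(u\ge0,\ y\in\mathcal D).$$
The sum of the $j$ largest entries of $y$ equals $\min_{u\ge0}\{ju+\sum_i(y_i-u)_+\}$, and it is at least one. So $x$ is weakly majorized by $(1+\varepsilon)y$. Every monotone symmetric norm respects weak majorization, which proves the claim. ∎

## C Proof of Theorem 2

### C.1 Concentration

Say that a set has *error $a$* if $|P-P_n|\le P_n/4+a$. Put $S=(2en/d)^d$, and note that $S\ge2n+1$. Apply Sauer's lemma and Lemma A3 to the following classes.

- The sets $\{T=t,\ 1/e(X,t)>v,\ Y\notin f(X)\}$ have at most $S^2$ traces on $2n$ points. The sets $\{W_f>s\}$ have at most $S$. With failure probability $\delta/4$, all have error $\eta$.
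- For each $k\ge0$, the sets $\{W_J>s\ge W_f\}$ and $\{W_f>s\ge W_J\}$, over all $J\subseteq\mathcal F$ of size $k$, have at most $2S^{k+1}$ traces. With failure probability $\delta2^{-k-3}$, all have error $(k+1)\eta$.
- Given the first $n$ units, the possible abstention regions form a chain. With failure probability $\delta/4$, all have error $\eta$ on the second sample.

For large $C_0$, these events hold together with probability at least $1-\delta$. We assume them from now on.

Integrating the first bound over $v\in[0,1/\kappa]$ and using Assumption 1 gives
$$|\mathrm{FCR}-\widehat{\mathrm{FCR}}|\le\widehat{\mathrm{FCR}}/4+\eta/\kappa.$$
Hence $\mathcal F_\nu\subseteq\mathcal V\subseteq\mathcal F_{4\alpha}$. In particular, there is nothing to prove if $\mathcal V$ is empty.

Let $G_J$ be the survival function of $W_J$. The second bound gives
$$\begin{aligned}G_J(s)-G_f(s)&\le\tfrac54P_n(W_J>s\ge W_f)-\tfrac34P_n(W_f>s\ge W_J)+2(k+1)\eta\\&\le\tfrac23r_s(J,f)+2(k+1)\eta.\end{aligned}\tag{4}$$

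Suppose $4\tau\le1$. Since $\tau\ge\eta\ge1/n$, the abstention region has empirical mass in $[4\tau,5\tau]$, and therefore true mass in $[\tau,8\tau]$. This region and $\{W_J>s\}$ are upper sets in the same order, so they are nested. Thus Rules A–C satisfy
$$G_h\le G^\circ:=(G_J-\tau)_+,\qquad \mathrm{FCR}(h)\le4\alpha k+8\tau.\tag{5}$$
If $4\tau>1$, then (5) is immediate.

### C.2 Two properties of the score

Adding $g$ to $J$ removes the set $\{W_J>s\ge W_g\}$ from $\{W_J>s\}$. Each removed sample point lowers $r_s(J,f)$ by $1/n$ or $2/n$. Therefore
$$r_s(J\cup\{g\},f)\le r_s(J,f)-P_n(W_J>s\ge W_g)\le r_s(J,f)-\tfrac12r_s(J,g)_+.\tag{6}$$

Next, if $J$ contains a best pair at some $s'\le s$, then
$$r_s(J,f)\le2\big(\mu(s')-\mu(s)\big)\quad\text{for all }f\in\mathcal V.\tag{7}$$
By (6), it suffices to prove this when $J$ is that pair. Let $A,A',H$ be the level sets at $s$ of the two members and of $f$, and put $\Delta=\mu(s')-\mu(s)$. Then $P_n(A\cap A')\le\mu(s')\le P_n(H\cap A')+\Delta$. Subtracting $P_n(A\cap A'\cap H)$ gives
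$$P_n\big((A\cap A')\setminus H\big)\le P_n\big((H\cap A')\setminus A\big)+\Delta.$$
The same holds with $A$ and $A'$ exchanged. The two sets on the right are disjoint subsets of $H\setminus(A\cap A')$, so adding the two inequalities proves (7).

### C.3 The four rules

Throughout, $f\in\mathcal V$ is arbitrary.

**Rule A.** By (6), Lemma A2 applies with $\lambda=1/2$ and initial bound $B=2$. At the end, $\int_u^{s_0}r_s(J,f)\,ds\le\varepsilon/2$ at every grid point $u\le s_0$.

We claim that $G^\circ(s)-G_f(s)\le\frac23r_s(J,f)$ for $s<s_0$. If $G^\circ(s)>0$, this follows from (4). Otherwise we use the minimality of $s_1$, which gives $P_n(W_f>s)>12\eta$. Then
$$G_f(s)\ge\tfrac34P_n(W_f>s)-\eta\ge\tfrac23P_n(W_f>s)\ge-\tfrac23r_s(J,f),$$
which proves the claim.

For $s\ge s_1$, we have $G_J(s)\le G_{f_0}(s_1)\le16\eta\le\tau$, so $G^\circ(s)=0$. The interval $[s_0,s_1]$ has length at most $\gamma$, and rounding $u$ up to the grid costs at most $\gamma$. Thus, for every $u\in[0,1]$,
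$$\int_u^1(G^\circ-G_f)\le\varepsilon/3+2\gamma\le\varepsilon.\tag{8}$$
Lemma A1 and (5) give $\mathrm{Reg}_{\rm ra}\le\varepsilon$ and $\mathrm{FCR}\le C\alpha\ln(1/\varepsilon)$.

**Rule B.** For $s\in[j/m,(j+1)/m)$, put $B(s)=2[\mu(j/m)-\mu((j+1)/m)]$. Then $\int_0^1B\le2/m$. By (7), the initial pairs ensure $r_s(J,f)_+\le B(s)$ for all $f\in\mathcal V$.

Each time a band $g$ is added, subtract $\frac12r_s(J,g)_+$ from $B(s)$, using the old $J$. The new $B$ is nonnegative, and by (6) it still bounds all scores. Its integral drops by more than $\varepsilon/2$. So there are at most $4/(m\varepsilon)\le4m$ additions, and $k\le6m$.

At termination, (4) gives $\int_0^1(G^\circ-G_f)_+\le\varepsilon$. Hence $\mathrm{Reg}_{\rm an}\le\varepsilon$ and $\mathrm{FCR}\le C\alpha/\sqrt\varepsilon$.

**Rule C.** For a grid point $s$, choose $j\in\{1,\dots,m\}$ with $(j-1)/m\le\mu(s)\le j/m$. The $j$-th pair was selected at some $s'\le s$ with $\mu(s')-\mu(s)\le1/m$. By (7) and (4), $G^\circ(s)\le G_f(s)$.

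Monotonicity now gives $G_h(s+\gamma)\le G_f(s)$ for all $s\ge0$. That is, $W_h$ is stochastically dominated by $W_f+\gamma$. This implies both $\mathrm{Reg}_{\rm an}\le\gamma$ and (1). Since $k\le2m$, (5) gives $\mathrm{FCR}\le C\sqrt\alpha$.

**Rule D.** Each addition lowers $E_nW_J$ by more than $\varepsilon/2$, so $k\le2/\varepsilon$ and $\mathrm{FCR}\le8\alpha/\varepsilon$. Integrating the error bound for $\{W_J>s\ge W_f\}$ over $s$ gives
$$E(W_J-W_f)_+\le5\varepsilon/8+3\eta/\varepsilon\le\varepsilon,$$
because $\varepsilon^2\ge9\eta$. This completes part (a).

### C.4 All norms

Rule C already gives (1) with FCR at most $C\sqrt\alpha$. For the other term, run Rule A with tolerance $\varepsilon\alpha$ and abstain with $\tau+\alpha$ in place of $\tau$. Keep $G^\circ$ defined with the original $\tau$. Then $\mathrm{FCR}\le C\alpha\ln(1/(\varepsilon\alpha))$ and $G_h\le(G^\circ-\alpha)_+$.

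Let $W^\circ$ have survival function $G^\circ$, and fix $f\in\mathcal V$. By (8) and (2), there is $v$ such that $E(W^\circ-v)_+\le\varepsilon\alpha$ and $\min(W^\circ,v)$ lies below $W_f$ in the increasing convex order. In particular, $\|\min(W^\circ,v)\|_p\le\|W_f\|_p$ for finite $p$, and for $p=\infty$ by taking limits.

Markov's inequality gives $G^\circ(v+\varepsilon)\le\alpha$, so $G_h(v+\varepsilon)=0$. Hence $W_h$ is stochastically dominated by $\min(W^\circ,v+\varepsilon)\le\min(W^\circ,v)+\varepsilon$. This proves (1). ∎

## D Proof of Theorem 3

### D.1 Construction

Let $D=d-1$, and let $K,L$ be positive integers. Take $X$ uniform on cells $(k,i,j)\in[K]\times[D]\times[L]$. We call $k$ the *group* and $(k,i)$ the *block*. Treatment $t$ is assigned independently with probability $\kappa$, and the other potential outcome is zero.

Group $k$ has parameters $0\le a_k<b_k\le1$. In each of its cells, $Y(t)=1$ with a *spike probability* of at most $1/3$. The remaining probability is split equally between $1-b_k$ and $1-b_k+a_k$. An interval shorter than $b_k$ therefore misses with at least the spike probability. An interval shorter than $a_k$ misses with probability at least $1/3$.

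The baseline band reports $[1-b_k,1]$ in each group $k$. For $k\in[K]$ and $\sigma\in[L]^D$, the band $f^{k,\sigma}$ narrows the baseline to $[1-b_k,1-b_k+a_k]$ on the $D$ cells $(k,i,\sigma_i)$. These bands form $\mathcal F$.

This class has dimension at most $d$. Each miss set consists of a fixed set and $D$ members of a fixed disjoint family, so the miss sets have VC dimension at most $D$. Among $D+2$ cells, take one whose group has the smallest $b_k$. A level set containing this cell omits at most $D$ of the others, so the cells are not shattered.

### D.2 Small regret forces narrowing

For a band $h$, let $z_j$ be the probability that $X$ is in group $j$ and $W_h<b_j$, and put $z=\sum_jz_j$. Let $\beta$ be the probability that $W_h<a_j$, where $j$ is the group of $X$. Then $\beta\le3\,\mathrm{FCR}(h)$.

Let $\varphi_k:[0,1]\to[0,1]$ be nondecreasing, and write $\Delta_{kj}=\varphi_k(b_j)-\varphi_k(a_j)$. We allow $\varphi_k$ to depend on the group. Relative to the baseline, $h$ lowers $E\varphi_k(W)$ by at most $\sum_jz_j\Delta_{kj}+\beta$, while $f^{k,\sigma}$ lowers it by $\Delta_{kk}/(KL)$. So if $E\varphi_k(W_h)\le E\varphi_k(W_{f^{k,\sigma}})+\Lambda\varepsilon$, then
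$$\sum_jz_j\Delta_{kj}\ge\frac{\Delta_{kk}}{KL}-\beta-\Lambda\varepsilon.\tag{9}$$

We make the following choices.

| Family | $b_j$ | $a_j$ | $\varphi_k(w)$ | $\Lambda$ |
|---|---|---|---|---|
| ra | $2^{-2^{-j}}$ | $b_j^2$ | $w^{2^k}$ | $2^K$ |
| an | $j/K$ | $(j-1)/K$ | $\min\{1,K(w-a_k)_+\}$ | $K$ |
| mo | $1$ | $0$ | $w\,\mathbf 1\{\text{group }k\}$ | $1$ |

In each row, $E\varphi_k(W)/\Lambda$ belongs to the family. Thus regret at most $\varepsilon$ implies (9) whenever some $f^{k,\sigma}$ lies in $\mathcal F_\nu$. In the first row, (1) also implies (9), since $w^p$ is $p$-Lipschitz on $[0,1]$.

In each row, $\Delta_{kk}\ge1/4$ and $\sum_k\Delta_{kj}\le1$. Indeed, in the first row $\Delta_{kj}=b_j^{2^k}-b_j^{2^{k+1}}$ telescopes in $k$, and in the other two $\Delta$ is the identity matrix.

Assume that
$$16\Lambda KL\,\varepsilon\le1.\tag{10}$$
Summing (9) over $k$ shows that either $\mathrm{FCR}(h)>1/(48KL)$ or $z\ge1/(8L)$. The procedure succeeds with probability at least $1/2$. So, under any prior on distributions for which each group has a band in $\mathcal F_\nu$,
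$$E\,\mathrm{FCR}\ge\frac1{192KL}\qquad\text{or}\qquad Ez\ge\frac1{32L}.\tag{11}$$
For the monotone family $\beta=0$, and the second alternative always holds.

### D.3 Narrowing costs coverage

**The $\nu$ term.** Take $L=1$, and give every cell spike probability $\pi=\min\{1/3,K\nu\}$. Every band in $\mathcal F$ has FCR $\pi/K\le\nu$, and $\mathrm{FCR}(h)\ge\pi z$. The second alternative in (11) gives $E\,\mathrm{FCR}\ge\pi/32$.

**The sampling term.** Take $L\ge8$. Mark one uniformly random cell in each block, independently across blocks. Marked cells have no spikes, and all others have spike probability
$$\pi=\min\Big\{\frac13,\ \frac{KDL\ln L}{384\kappa n}\Big\}.$$
For each group, the band that narrows its marked cells has FCR zero.

Fix a block, and let $\sigma$ now denote its mark. Let $I$ be the mutual information between $\sigma$ and the data, including any randomness of the procedure. Conditioning on the other marks, which are independent of $\sigma$, can only increase $I$. Comparing with the distribution in which this block has no mark then gives
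$$I\le\frac{2n\kappa}{KDL}\ln\frac1{1-\pi}\le\frac{3n\kappa\pi}{KDL}\le\frac{\ln L}{128}.$$

Let $v_j\in[0,1]$ be the probability over $\xi$ that the fitted band is shorter than the baseline in cell $j$ of this block. Let $\sigma'$ be uniform on $[L]$ and independent of the data. The Donsker–Varadhan inequality, $E_Pg\le\mathrm{KL}(P\|Q)+\ln E_Qe^g$, together with $L^v\le1+(L-1)v$, gives
$$(\ln L)\,Ev_\sigma\le I+\ln E\,L^{v_{\sigma'}}\le I+E\sum_jv_j.$$

Let $z'$ be the part of $z$ contributed by marked cells. Divide by $L\ln L$ and average over blocks. Since $\ln L\ge2$,
$$Ez'\le\frac1{128L}+\frac{Ez}2.$$
Under the second alternative in (11), it follows that
$$E\,\mathrm{FCR}\ge\pi E(z-z')\ge\frac{\pi}{128L}.$$
Some marking attains at least the prior average.

### D.4 Choice of parameters

Suppose (10) holds with some $L\ge8$. It then also holds with $L=1$. Using the harder of the two constructions yields
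$$E\,\mathrm{FCR}\ge c\min\Big\{K\Big(\nu+\frac{d\ln L}{\kappa n}\Big),\ \frac1{KL}\Big\}.\tag{12}$$
For the monotone family, $1/(KL)$ is replaced by $1/L$.

Take $L=8$, and let $K^*$ be the largest $K$ allowed by (10). It has order $\ln(1/\varepsilon)$, $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$ in the three rows. Choose $K=\min\{K^*,\lfloor\alpha_0^{-1/2}\rfloor\}$ in the first two rows, and $K=K^*$ in the third. Then (12) is at least $c\,\Phi_\bullet(\alpha_0,\varepsilon)$.

For the refinement, take $L=\lceil\alpha_0^{-1/8}\rceil$ and $K=\lfloor\frac18\log_2(1/\alpha_0)\rfloor$. For small $\alpha_0$ and $\varepsilon\le\sqrt{\alpha_0}$, condition (10) holds and the first term in (12) is the smaller one. That term has order $\alpha_0\ln^2(1/\alpha_0)$. ∎

## E The leading constant in Theorem 1

Fix $\rho>1$ and $\theta\in(0,1)$, and let $\varepsilon\to0$. Use the construction of Section D.1 with $D=L=1$ and
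$$K=\lfloor\theta\ln(1/\varepsilon)/\ln\rho\rfloor,\qquad \Delta_k=(1-1/\rho)\rho^{k-K}.$$
Set $b_1=1$ and $a_k=b_{k+1}=b_k-\Delta_k$. This is possible because $\sum_k\Delta_k\le1$. Give every cell spike probability $\varepsilon$, and let $\nu=\varepsilon/K$, so that $\mathcal F_\nu=\mathcal F$.

Let $h$ have $\mathrm{Reg}_{\rm ra}(h)\le\varepsilon$. Either $\mathrm{FCR}(h)>K\nu$, or $\beta\le3\varepsilon$. In the second case, apply (9) with $\varphi_k(w)=(w-a_k)_+$ and $\Lambda=1$ to get
$$S_k:=\sum_{j\le k}z_j\Delta_j\ge\frac{\Delta_k}K-4\varepsilon=(1-o(1))\frac{\Delta_k}K.$$
The error is uniform in $k$, because $\Delta_k\ge(1-1/\rho)\varepsilon^\theta$. Summation by parts, with $S_0=0$, gives
$$z=\sum_k\frac{S_k-S_{k-1}}{\Delta_k}\ge\Big(1-\frac1\rho\Big)\sum_k\frac{S_k}{\Delta_k}\ge(1-o(1))\Big(1-\frac1\rho\Big).$$

Since $\mathrm{FCR}(h)\ge\varepsilon z=K\nu z$, both cases give $\mathrm{FCR}(h)\ge(1-o(1))(1-1/\rho)K\nu$. Hence
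$$\liminf_{\varepsilon\to0}\frac{\Pi(\varepsilon)}{\ln(1/\varepsilon)}\ge\theta\,\frac{1-1/\rho}{\ln\rho}.$$
Letting $\theta\to1$ and $\rho\to1$ completes the proof. ∎
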